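# Tight Worst-Case Bounds for Robust Bloom Filters in Multilabel Classification with Label Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Bloom filters reduce multilabel classification with $L$ labels to $B$ binary problems. For $P$ mutually exclusive label clusters of size at most $R$, Cissé, Usunier, Artières and Gallinari use $B\ge R\log P$ classifiers and bound the Hamming loss by $2B/L$ times their average error. Under the same assumption, we obtain the factor $(4+\varepsilon)R/L$ with $O(\varepsilon^{-2}(R+\log P))$ classifiers. For clusters of size $R$, the constant 4 is optimal as $P\to\infty$, and for fixed $\varepsilon$ so is the order of the code size. We then drop the assumption. If each cluster meets at most $D$ clusters, then $O(R\log 2D+\log 2R\,\log 2P)$ classifiers give the factor $O(R/L)$ for every data distribution, up to an additive term equal to 25 times the loss inherent in the clustering. For $D\le\min(P,2^R)$, this code size is optimal among Bloom filters with such a guarantee, up to constants and in the worst case over clusterings.

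## 1 Introduction

In multilabel classification (MLC), a predictor maps each input to a subset of $L$ labels. Training one classifier per label is expensive when $L$ is large, and a common remedy is to predict a short code of the label set and decode it. The code should be short, and a few wrong bits should produce few wrong labels.

Cissé et al. [7] pursue both goals with Bloom filters [5]. They assume that the labels form $P$ disjoint clusters of size at most $R$, and that every label set lies within one cluster. Their filter has $B=RQ$ bits, where $Q\ge\log P$, and their main theorem bounds the Hamming loss by $2B/L$ times the average bit error. Both the code size and the amplification of errors thus grow at least as $R\log P$. The theorem does not cover overlapping clusters, or label sets that leave their cluster, although the latter occur in the datasets of [7].

We improve the code size and the bound, and we remove both restrictions. The table lists guarantees of the form $\text{Hamming loss}\le(\kappa/L)\cdot\text{average bit error}$. Here $D$ bounds the number of clusters that meet a given one, and $\mathbb U$ is the smallest Hamming loss of a prediction that knows the label set but must stay within one cluster.

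| Result | Setting | Code size $B$ | $\kappa$ |
|---|---|---|---|
| [7] | mutually exclusive clusters | $RQ\ge R\log P$ | $2RQ$ |
| Corollary 1 | same clusters, same filter | $RQ$ | $RQ$ |
| Theorem 1 | mutually exclusive clusters | $O(\varepsilon^{-2}(R+\log P))$ | $(4+\varepsilon)R$ |
| Theorem 2 | any clusters and distribution; additive term $25\,\mathbb U$ | $O(R\log2D+\log2R\,\log2P)$ | $O(R)$ |

All the filters are non-adaptive, so the classifiers can still be trained in parallel. For $P\ge2$ mutually exclusive clusters of size $R$, we also find the exact optimum of $\kappa$ over all encodings: it is $RP(P-1)/\lfloor P^2/4\rfloor$.

Section 2 sets up the problem. Section 3 gives the hash functions and decoders and relates them to earlier work. Section 4 proves the lower bounds, which match the code size of Theorem 2 in the worst case when $D\le\min(P,2^R)$.

## 2 Bloom Filters and Robust Reductions

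**Framework.** Let $\mathcal L$ be the set of $L$ labels. We identify bit vectors with subsets of $[B]=\{1,\dots,B\}$, write $\triangle$ for symmetric difference and $x_+=\max(x,0)$, and take $\log$ in base 2. An encoding maps each $y\subseteq\mathcal L$ to $\mathbf e(y)\subseteq[B]$. Binary classifiers predict a vector $\hat{\mathbf e}(x)$, which a possibly randomized decoder $d$ turns into a label set. The losses are

$$\mathbb H^L=\frac1L\,\mathbb E\,|d(\hat{\mathbf e}(x))\triangle y|,\qquad \mathbb H^B=\frac1B\,\mathbb E\,|\hat{\mathbf e}(x)\triangle\mathbf e(y)|.$$

**Bloom filters.** We call an encoding a *Bloom filter* if it is disjunctive: each label $\ell$ uses a set of bits $\mathbf e(\ell)$, and $\mathbf e(y)=\bigcup_{\ell\in y}\mathbf e(\ell)$.

**The batch filter.** The filter of [7] has $R$ batches of $Q$ bits. The $r$-th labels of the $P$ clusters use distinct $K$-subsets of batch $r$, which requires $\binom QK\ge P$. Theorem 1 of [7] gives $\mathbb H^L\le(2B/L)\mathbb H^B$.

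We read that theorem as a statement about this construction, because its two abstract conditions are not enough. The clusters with label codes $\{1,2\},\{3,4\}$ and $\{1,3\},\{2,4\}$ satisfy both conditions, yet have the same encoding.

## 3 From Overlapping Clusters to Hash Functions and Decoders

### 3.1 Label Clustering

A *$(P,R,D)$-clustering* is a cover of $\mathcal L$ by nonempty sets $\mathcal L_1,\dots,\mathcal L_P$ of size at most $R$, each meeting at most $D$ clusters, itself included. A label set is *admissible* if it lies within some cluster. Define the number of *outliers* and the unrecoverable loss by

$$u(y)=\min_p|y\setminus\mathcal L_p|,\qquad \mathbb U=\mathbb E\,u(y)/L .$$

Mutually exclusive clusters are the case $D=1$, $\mathbb U=0$. The clustering is given to us. Very frequent labels can first be set aside and learned individually, as in [7].

A pair $(\mathbf e,d)$ is *$(\kappa,A)$-robust* if, for all $y\subseteq\mathcal L$ and $z\subseteq[B]$,

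$$\mathbb E\,|d(z)\triangle y|\le\frac\kappa B\,|z\triangle\mathbf e(y)|+A\,u(y).\tag{1}$$

It is *$\kappa$-robust* if (1) holds for all admissible $y$, where the last term vanishes. Taking expectations in (1) gives $\mathbb H^L\le(\kappa/L)\mathbb H^B+A\,\mathbb U$. Conversely, this inequality for all distributions and classifiers implies (1), by taking point masses. The same equivalence holds for $\kappa$-robustness and distributions with $\mathbb U=0$.

### 3.2 Hash Functions and Decoding for Mutually Exclusive Clusters

Throughout this subsection $D=1$.

**Hash functions.** Call a Bloom filter *split* if $\mathbf e(\ell)=I_p\cup S_\ell$ for $\ell\in\mathcal L_p$, where for each $p$ the identifier $I_p$ and the sets $S_\ell$, $\ell\in\mathcal L_p$, are pairwise disjoint. We require, for some $\rho>0$:

1. $\rho|S_\ell|\ge1$ for every label $\ell$;
2. $\rho|\mathbf e(y)\triangle\mathbf e(y')|\ge|y|+|y'|$ whenever $y,y'$ are nonempty subsets of different clusters.

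**Decoding and robustness.** Given $z$, compute

$$g_\ell=\rho\big(|S_\ell\cap z|-|S_\ell\setminus z|\big),\qquad q^*_\ell=\min\Big(1,\frac{(1+g_\ell)_+}{2}\Big).$$

a. *(Cluster choice)* Let $\sigma_p=\sum_{\ell\in\mathcal L_p}(1+g_\ell)_+-\rho|z\triangle I_p|$, and choose $\hat p$ maximizing $\sigma_p$. If $\sigma_{\hat p}\le0$, output $\emptyset$.

b. *(Shrunken prediction)* Otherwise let $\lambda=\sigma_{\hat p}/\sum_{\ell\in\mathcal L_{\hat p}}q_\ell^*$, and output each $\ell\in\mathcal L_{\hat p}$ with probability $\lambda q^*_\ell$.

The expected number of predicted labels equals the winning score. The decoder therefore predicts little when two clusters are nearly tied, which avoids the factor 2 lost by nearest-codeword decoding.

**Lemma 1.** *For a split filter satisfying Conditions 1 and 2, this decoder is well defined and the pair is $\rho B$-robust.*

*Proof.* Write $\delta(y)=\rho|z\triangle\mathbf e(y)|$. We must bound the expected loss on each admissible $y$ by $\delta(y)$. For nonempty $y\subseteq\mathcal L_p$, disjointness gives

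$$\delta(y)=\rho|z\triangle I_p|-\sum_{\ell\in y}g_\ell.\tag{2}$$

Hence $|y|-\delta(y)\le\sigma_p$. If $\sigma_{\hat p}\le0$, the output $\emptyset$ has loss $|y|\le\delta(y)$, and this is also true for $y=\emptyset$.

Suppose now that $\sigma=\sigma_{\hat p}>0$. The set $y^*=\{\ell\in\mathcal L_{\hat p}:1+g_\ell>0\}$ is nonempty, and $\sigma=|y^*|-\delta(y^*)$. Sums below range over $\mathcal L_{\hat p}$. Every label satisfies

$$(1+g_\ell)_+-q^*_\ell\le\rho|S_\ell\cap z|.$$

Indeed, the left side is $0$, $g_\ell$ or $(1+g_\ell)/2$, and in the last case Condition 1 bounds it by $(\rho|S_\ell|+g_\ell)/2=\rho|S_\ell\cap z|$. Since $\sum|S_\ell\cap z|\le|z\triangle I_{\hat p}|$, summing gives $\sigma\le\sum q^*_\ell$. So $0<\lambda\le1$. Put $q_\ell=\lambda q_\ell^*$, so that $\sum q_\ell=\sigma$. There are two cases.

*$y$ is a nonempty subset of $\mathcal L_{\hat p}$.* As $q_\ell\le(1+g_\ell)_+/2$, we have $\max(q_\ell,1-q_\ell+g_\ell)=(1+g_\ell)_+-q_\ell$. By (2),

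$$\mathbb E|d(z)\triangle y|-\delta(y)\le\sum\max(q_\ell,1-q_\ell+g_\ell)-\rho|z\triangle I_{\hat p}|=\sigma-\sum q_\ell=0 .$$

*$y$ is disjoint from $\mathcal L_{\hat p}$.* The expected loss is

$$|y|+\sigma=|y|+|y^*|-\delta(y^*)\le\rho|\mathbf e(y)\triangle\mathbf e(y^*)|-\delta(y^*)\le\delta(y).$$

The first inequality is Condition 2, or Condition 1 if $y=\emptyset$. The second is the triangle inequality. □

This already halves the bound of [7] without retraining any classifier.

**Corollary 1.** *For mutually exclusive clusters, the batch filter with the decoder above satisfies $\mathbb H^L\le(B/L)\mathbb H^B$.*

*Proof.* Take $I_p=\emptyset$ and $\rho=1$. Condition 1 is clear. For Condition 2, a batch in which just one of $y,y'$ has a label contributes $K\ge1$ to the distance. A batch in which both do contributes at least 2, because distinct $K$-sets differ in at least two elements. □

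To shorten the code, we allow labels of different clusters to be close in some batches. One identifier makes up the total deficit.

**Theorem 1.** *Let $0<\varepsilon\le1$. Every $(P,R,1)$-clustering has a $(4+\varepsilon)R$-robust Bloom filter of size $B=O(\varepsilon^{-2}(R+\log P))$. Thus, for mutually exclusive clusters and any binary classifiers,*

$$\mathbb H^L\le(4+\varepsilon)\frac RL\,\mathbb H^B .$$

*Proof.* Set

$$\eta=\frac{\varepsilon}{10},\qquad J=\Big\lceil\frac{2(R+2\ln P)}\eta\Big\rceil,\qquad K=\Big\lceil\frac J{\eta R}\Big\rceil,\qquad\rho=\frac2{(1-\eta)K}.$$

Use $R$ batches of $K$ pairs of bits, and $J$ further pairs. If $\ell$ is the $r$-th label of its cluster, $S_\ell$ takes one uniformly random bit from each pair of batch $r$. Each $I_p$ takes one uniformly random bit from each of the $J$ further pairs. All choices are independent. The filter is split, and Condition 1 holds.

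Fix $p\ne p'$. For each $r$ such that both clusters have an $r$-th label, let $w_r$ be the distance between the sets $S_\ell$ of these two labels. Put

$$X=\sum_r\big((1-\eta)K-w_r\big)_+,\qquad Y=|I_p\triangle I_{p'}|.$$

Take nonempty $y\subseteq\mathcal L_p$ and $y'\subseteq\mathcal L_{p'}$. A batch used by just one of them contributes $K\ge1/\rho$ to the distance between their encodings. A batch used by both contributes $w_r\ge2/\rho-((1-\eta)K-w_r)_+$. The identifiers contribute $Y$. So Condition 2 holds for $p,p'$ whenever $X\le Y$.

The variables $K-w_r$ and $J-Y$ are independent sums of $K$ and $J$ uniform signs. Using $\cosh\eta\le e^{\eta^2/2}$,

$$\mathbb E\,e^{\eta((1-\eta)K-w_r)_+}\le1+e^{-\eta^2K}\cosh^K\eta\le2,\qquad \mathbb E\,e^{-\eta Y}\le e^{-\eta J/2}\le e^{-R}P^{-2}.$$

Therefore $\Pr(X>Y)\le\mathbb E\,e^{\eta(X-Y)}\le P^{-2}$. With probability above $1/2$, Condition 2 holds for all pairs of clusters, and Lemma 1 applies. Finally, $B=2RK+2J\le2(1+\eta)RK$ has the stated order, and

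$$\rho B\le4R\,\frac{1+\eta}{1-\eta}\le(4+\varepsilon)R.\qquad\square$$

### 3.3 Hash Functions and Decoding for Overlaps and Outliers

A cluster identifier is no longer enough: a label may lie in several clusters, and one outlier sets all the bits of a wrong identifier. We use a *local block* to separate label sets in intersecting clusters, and one *scale block* per dyadic cardinality to separate the others. Fix a $(P,R,D)$-clustering, and let

$$W=R\log2D+\log2R\,\log2P,\qquad K=6+\Big\lceil6\log D+\frac{\log2R\,\log2P}R\Big\rceil .$$

Note that $RK\le7W$.

**Hash functions.** We use two standard results.

- *Beck–Fiala theorem* [3]. If each element lies in at most $t$ sets of a finite family, the elements can be divided into two parts whose sizes within each set differ by less than $2t$.
- *Local lemma* [10]. Consider finitely many events determined by independent variables. Suppose each has probability at most $\pi$ and shares variables with at most $\Gamma$ events, itself included. If $e\pi\Gamma\le1$, then with positive probability none occurs.

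**Lemma 2 (local block).** *There is a Bloom filter $\mathbf e_0$ with at most $128RK$ bits and $K$ bits per label that has the following property. If $\mathcal L_p$ meets $\mathcal L_{p'}$ (possibly $p=p'$), every label of $U=\mathcal L_p\cup\mathcal L_{p'}$ has at least $K/2$ bits used by no other label of $U$.*

*Proof.* Each union $U$ has size at most $2R$. A label lies in at most $D$ clusters, hence in at most $t=D^2$ unions.

We first divide the labels into $G$ classes such that each union has at most $m$ labels per class, with $m\le4t$ and $Gm\le8R$. If $R\le t$, take $G=1$ and $m=2R$. Otherwise choose $G=2^j\in[R/t,2R/t)$ and perform $j$ rounds, each splitting every class by the Beck–Fiala theorem. A round turns a bound $n$ into $n/2+t$, so the final bound is at most $2R/G+2t\le4t=:m$.

Give each class its own $K$ rows of $16m$ bits, for a total of $16GmK\le128RK$. Each label independently chooses one uniform bit in each row of its class. Fix $U$ and $\ell\in U$. In each row, independently, the bit of $\ell$ is chosen by another label of $U$ with probability at most $1/16$. This happens in more than $K/2$ rows with probability at most $2^K16^{-K/2}=2^{-K}$.

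This bad event depends on the choices of at most $m$ labels, each of which is involved in at most $tm$ bad events. So $\Gamma\le tm^2\le16D^6$. Since $2^K\ge64D^6$, the local lemma applies. □

For $s\in\{1,2,4,\dots,2^{\lceil\log R\rceil}\}$, put

$$K_s=K+\Big\lceil4\log\frac{2eR}s+\frac{4\log2P}s\Big\rceil .$$

**Lemma 3 (scale blocks).** *There is a Bloom filter $\mathbf e_s$ with $32sK_s$ bits and $K_s$ bits per label such that*

$$|\mathbf e_s(y)\setminus\mathbf e_s(y')|\ge K_s|y|/2$$

*for all disjoint admissible $y,y'$ with $s/2<|y|\le s$ and $|y'|\le s$.*

*Proof.* Each label independently chooses one uniform bit in each of $K_s$ rows of $32s$ bits. Fix $y,y'$. Expose the choices of $y'$, then the $n=K_s|y|$ choices of $y$ one at a time. Each of the latter repeats an earlier choice with conditional probability at most $1/16$. Those that do not are distinct elements of $\mathbf e_s(y)\setminus\mathbf e_s(y')$. The inequality therefore fails with probability at most

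$$2^n16^{-n/2}\le2^{-K_ss/2}\le(2eR/s)^{-2s}(2P)^{-2}.$$

Since $s\le2R$, there are at most $P\sum_{i\le s}\binom{2R}i\le P(2eR/s)^s$ admissible sets of size at most $s$. A union bound over pairs gives failure probability at most $1/4$. □

Let $\mathbf e$ be the concatenation of $\mathbf e_0$ and all the $\mathbf e_s$. There are $O(\log2R)$ scales, and $\sum_ss\log(2eR/s)=O(R)$. Hence

$$B=O(RK+\log2R\,\log2P)=O(RK)=O(W).\tag{3}$$

**Decoding and robustness.** Let $z_i$ be the part of $z$ in block $i$, and put $K_0=K$. We use the metric

$$N(z,z')=\max_i\frac{|z_i\triangle z_i'|}{K_i}.$$

Taking the maximum ensures that an outlier is charged once, rather than once per block. For $\ell\in\mathcal L_p$, let $\Pi_{p,\ell}$ be the set of local bits used by $\ell$ and by no other label of $\mathcal L_p$. By Lemma 2, $|\Pi_{p,\ell}|\ge K/2$.

a. *(Candidates)* For each $p$, let $y_p=\{\ell\in\mathcal L_p:|z\cap\Pi_{p,\ell}|>|\Pi_{p,\ell}|/2\}$.

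b. *(Selection)* Output a candidate $\hat y$ minimizing $N(z,\mathbf e(y_p))$.

**Theorem 2.** *There is an absolute constant $c$ such that every $(P,R,D)$-clustering has a $(cR,25)$-robust Bloom filter of size $B=O(R\log2D+\log2R\,\log2P)$, with a deterministic decoder. Thus, for every data distribution and any binary classifiers,*

$$\mathbb H^L\le c\,\frac RL\,\mathbb H^B+25\,\mathbb U .$$

*Proof.* Each label uses $K_i\ge K$ bits of block $i$. So, for all $z,z'$ and all $y,y'\subseteq\mathcal L$,

$$N(z,z')\le|z\triangle z'|/K,\qquad N(\mathbf e(y),\mathbf e(y'))\le|y\triangle y'|.\tag{4}$$

For admissible $y\subseteq\mathcal L_p$ and $y'\subseteq\mathcal L_{p'}$, we claim that

$$N(\mathbf e(y),\mathbf e(y'))\ge|y\triangle y'|/4.\tag{5}$$

If the two clusters meet, Lemma 2 gives each label of $y\triangle y'$ at least $K/2$ bits of its own on which the encodings differ. Otherwise $y$ and $y'$ are disjoint, and we may assume $|y|\ge|y'|$ and $y\neq\emptyset$. Lemma 3, at the scale with $s/2<|y|\le s$, gives $N\ge|y|/2\ge|y\triangle y'|/4$.

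Now let $y$ and $z$ be arbitrary. Choose $p$ attaining $u(y)$, and put $\bar y=y\cap\mathcal L_p$. By (4),

$$\nu:=N(z,\mathbf e(\bar y))\le|z\triangle\mathbf e(y)|/K+u(y).$$

For each $\ell\in y_p\triangle\bar y$, the vectors $z$ and $\mathbf e(\bar y)$ differ on at least $K/4$ bits of $\Pi_{p,\ell}$. These sets are disjoint, so $|y_p\triangle\bar y|\le4\nu$. Then (4) gives $N(z,\mathbf e(y_p))\le5\nu$, and the selection step gives $N(z,\mathbf e(\hat y))\le5\nu$. Consequently $N(\mathbf e(\hat y),\mathbf e(\bar y))\le6\nu$, and $|\hat y\triangle\bar y|\le24\nu$ by (5). We conclude that

$$|\hat y\triangle y|\le\frac{24}K|z\triangle\mathbf e(y)|+25\,u(y).$$

By (3), $24B/K=O(R)$. □

**Runtime.** The decoder of Lemma 1 takes time $O(B+\sum_\ell|S_\ell|+\sum_p|I_p|)$, and that of Theorem 2 takes time $O(PRB)$. Like the decoder of [7], both examine every cluster.

### 3.4 Comparison to Related Works

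The closest work is [7], from which we take the model, the batches and the two-step form of the first decoder. Ubaru and Mazumdar [19] use group testing to handle all label sets of size at most $k$, with error correction, using $O(k^2\log L)$ bits. Ubaru et al. [20] add data-dependent groups and label partitioning. Taking all $k$-sets as clusters in Theorem 2 recovers the size $O(k^2\log L)$. When label sets can fill a cluster, this generic size is $O(R^2\log L)$, against $O(R+\log P)$ in Theorem 1. Hsu et al. [14] prove regret bounds for a reduction to regression, a different kind of guarantee from ours.

In noiseless group testing, combining an identifier with position bits goes back to Colbourn's work on consecutive positives [8]. Idalino and Moura [15] use this layout for disjoint clusters, and treat overlapping ones through hypergraph colorings. The noiseless size $O(R+\log P)$ is therefore not new. What Theorem 1 adds is the optimal robustness constant at that size.

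For an arbitrary family $E$ of sets of size at most $R$, Gonen, Langberg and Sprintson [12] obtain $O(R\log|E|)$ noiseless tests. Their bound improves when the sets are far apart; see also De Bonis [9]. For the family of admissible sets, which is closed under taking subsets, it gives $O(R(R+\log P))$. In Theorem 2, $R$ multiplies only the logarithm of the local quantity $D$, and the filter tolerates both bit errors and outliers.

Several ingredients come from other areas. The outlier term in (1) is modeled on $\ell_1/\ell_1$ sparse recovery [4] and its model-based form [16]. Dyadic densities are classical in radio broadcast [2]. Lower bounds that exploit the fact that one test is informative at few scales appear in [1, 11] and, for group testing, in [6]. Ghaffari et al. [11] prove an $\Omega(\Delta\log n)$ bound for local broadcast in $n$-node networks of degree $\Delta$, which is the closest precedent for Theorem 4(c). Our blow-up argument also covers $D$ arbitrarily small relative to $R$.

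## 4 Lower Bounds

In a $\kappa$-robust pair, $d(\mathbf e(y))=y$ almost surely for admissible $y$. The encoding is therefore injective on admissible sets, and for admissible $y,y'$,

$$|y\triangle y'|\le\frac\kappa B\,|\mathbf e(y)\triangle\mathbf e(y')|.\tag{6}$$

Comparing a cluster of size $R$ with $\emptyset$ gives $\kappa\ge R$. The order of $\kappa$ in Theorem 2 is thus optimal. For disjoint clusters, Plotkin's counting argument [18] and Lemma 1 give the exact value.

**Theorem 3.** *Consider $P\ge2$ disjoint clusters of size $R$. Over all encodings, disjunctive or not, and all randomized decoders, the least $\kappa$ for which a $\kappa$-robust pair exists is*

$$\kappa^*=\frac{RP(P-1)}{\lfloor P^2/4\rfloor}\ge4R\Big(1-\frac1P\Big).$$

*A Bloom filter attains it. Moreover, every robust pair has $B\ge R-1+\log P$.*

*Proof.* Sum (6) over all pairs of full clusters. Each bit separates at most $\lfloor P^2/4\rfloor$ pairs, so $2R\binom P2\le\kappa\lfloor P^2/4\rfloor$.

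For attainment, use $R$ batches whose $Q$ bits are indexed by the $\lceil P/2\rceil$-subsets of $[P]$. The $r$-th label of cluster $p$ uses the bits of batch $r$ whose index contains $p$. Two labels of a batch differ in $\beta Q$ bits, where $\beta=\lfloor P^2/4\rfloor/\binom P2\le1$, and each has at least $Q/2$ bits. Conditions 1 and 2 hold batch by batch with $I_p=\emptyset$ and $\rho=2/(\beta Q)$. Lemma 1 gives $\kappa=2R/\beta=\kappa^*$.

Finally, there are $1+P(2^R-1)\ge P2^{R-1}$ admissible sets, and their encodings are distinct. □

The next theorem shows that the term $\log R\log P$ is forced by outliers alone, and also by overlaps alone. It also shows that the term $R\log D$ is needed.

**Theorem 4.** *The following hold for Bloom filters, whatever the value of $\kappa$.*

*(a) For $P$ disjoint clusters of size $R$ and an integer $A\ge1$, every $(\kappa,A)$-robust filter has*

$$B\ge\frac1{12}\Big\lfloor\frac{\log R}{\log4A}\Big\rfloor\log P .$$

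*(b) For every $R\ge3$ and infinitely many $P$, there is a $(P,R,R^2)$-clustering for which every $\kappa$-robust filter has $B\ge\frac1{24}\log R\,\log(P/R)$.*

*(c) If $64\le D\le\min(P,2^R)$, there is a $(P,R,D)$-clustering for which every $\kappa$-robust filter has $B\ge\frac R{20}\lfloor\frac16\log D\rfloor$.*

Let $h$ be the binary entropy function. Parts (a) and (b) use the following estimate.

**Lemma 4.** *Let $b\ge4$, $\tau>0$ and $x_i=\tau b^i$. If probabilities $\theta_0,\theta_1,\dots$ satisfy $\theta_i\le bx_i$ and $1-\theta_i\le18/x_i$, then $\sum_ih(\theta_i)\le12$.*

*Proof.* Use the standard bound $h(\theta)\le2\sqrt{\theta(1-\theta)}$. The terms with $bx_i\le1$ sum to at most $2(1+\frac12+\cdots)=4$, and so do those with $x_i\ge18$. At most four terms remain, each at most 1. □

*Proof of Theorem 4(a).* Let $n=\lfloor\log R/\log4A\rfloor$. For $0\le i<n$, put $k=(4A)^i$. Draw a uniform cluster index $p$ and a uniform subset $\bar y\subseteq\mathcal L_p$ of size $3Ak\le R$. Form $y$ by adding $k$ independent uniform labels of $\mathcal L$.

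Every outcome has $u(y)\le k$. By (1), $\mathbb E|d(\mathbf e(y))\triangle\bar y|\le Ak+k\le2Ak$, where the expectation is over the decoder only. If two outcomes with different $p$ had the same encoding, the triangle inequality would give $6Ak\le4Ak$. So $p$ is a function of $\mathbf e(y)$. Writing $\theta_{j,i}=\Pr(j\in\mathbf e(y))$, subadditivity of entropy gives

$$\log P\le\sum_{j=1}^Bh(\theta_{j,i}).$$

Let $\tau$ be the fraction of labels that use bit $j$. A bit with $\tau=0$ contributes nothing. Otherwise $\theta_{j,i}\le4Ak\tau$ by a union bound, and $1-\theta_{j,i}\le(1-\tau)^k\le1/(k\tau)$. Sum over $i$ and apply Lemma 4 with $b=4A$ to get $n\log P\le12B$. □

*Proof of Theorem 4(b).* For every $R\ge3$, there are infinitely many simple $R$-regular bipartite graphs whose biadjacency matrix has second singular value at most $2\sqrt{R-1}$ [17]. Take one side as the labels, and the neighborhoods of the other side as the clusters. Then $L=P$, and each cluster meets at most $R^2$ clusters.

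For $k=4^i\le R$, draw a uniform $p$, and let $y$ be the set formed by $k$ independent uniform draws from $\mathcal L_p$. The first draw is uniform on $\mathcal L$, so each value of $y$ has probability at most $k/L\le R/P$. By injectivity, $\log(P/R)\le\sum_jh(\theta_{j,i})$, with $\theta_{j,i}$ defined as before.

Let $\tau>0$ and $\tau_p$ be the fractions of $\mathcal L$ and of $\mathcal L_p$ that use bit $j$. Then $\mathbb E\tau_p=\tau$, and the singular value bound gives $\operatorname{Var}\tau_p\le4\tau/R$. We have $\theta_{j,i}\le k\tau$, and by Chebyshev's inequality,

$$1-\theta_{j,i}=\mathbb E(1-\tau_p)^k\le e^{-k\tau/2}+\frac{16}{R\tau}\le\frac{18}{k\tau}.$$

There are at least $\frac12\log R$ values of $i$. Sum over them and apply Lemma 4 with $b=4$. □

*Proof of Theorem 4(c).* Let $a=\lfloor\frac16\log D\rfloor$, so that $1\le a\le R/6$, and let $V$ be a set of $n=a^2$ points. Call $(v,\mathcal T)$ *light* if $v\in V$ and $\mathcal T$ is a family of subsets of $V$, each containing $v$, with $\sum_{T\in\mathcal T}1/|T|\le1/2$. Then every $T\in\mathcal T$ has size at least 2, and $|\mathcal T|\le n/2$. So there are fewer than $e^{n^2}$ light pairs. A set $C\subseteq V$ *blocks* the pair if $v\in C$, $|C|\le5a$, and $C$ meets $T\setminus\{v\}$ for every $T\in\mathcal T$.

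*A small family blocks all light pairs.* Put each point in $C$ independently with probability $1/a$. Increasing events of independent bits are positively correlated [13], and $1-e^{-x}\ge e^{-1/x}$ for $x>0$. So the probability that $C$ contains $v$ and meets every $T\setminus\{v\}$ is at least

$$\frac1a\prod_{T\in\mathcal T}\big(1-e^{-(|T|-1)/a}\big)\ge\frac1a\exp\Big(-\sum_{T\in\mathcal T}\frac{2a}{|T|}\Big)\ge\frac{e^{-a}}a\ge2e^{-2a}.$$

Also $\Pr(|C|>5a)\le e^{-5a}\,\mathbb Ee^{|C|}\le e^{-5a+(e-1)a}\le e^{-3a}$. Hence $C$ blocks a given pair with probability at least $e^{-2a}$.

Draw $2^{6a}\le D$ independent such sets. A given pair remains unblocked with probability at most $\exp(-2^{6a}e^{-2a})\le e^{-a^4}=e^{-n^2}$. Some outcome therefore blocks every light pair. Keep its nonempty sets of size at most $5a$. They cover $V$, since every $(v,\emptyset)$ is light.

*Blow-up.* Let $m=\lfloor R/(5a)\rfloor\ge R/(10a)$. Take $V\times[m]$ as the labels and the sets $C\times[m]$ as clusters. Add new singleton clusters to reach $P$ clusters in total; we ignore their labels below.

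Consider a robust filter. Let $T_j$ be the projection to $V$ of the set of labels that use bit $j$. Say that $j$ *serves* $(v,i)$ if this is the only label of $\{v\}\times[m]$ that uses $j$. Bit $j$ serves at most $|T_j|$ labels. We claim that every label $\ell=(v,i)$ satisfies

$$\sum_{j\text{ serves }\ell}\frac1{|T_j|}>\frac12.\tag{7}$$

Otherwise $v$ and these sets $T_j$ form a light pair, blocked by some retained $C$. A bit of $\ell$ that does not serve $\ell$ is used by another copy of $v$. A bit that serves $\ell$ is used by a label above a point of $C\setminus\{v\}$. Thus deleting $\ell$ from $C\times[m]$ does not change its encoding, which contradicts injectivity.

Summing (7) over the $nm$ labels gives $B\ge nm/2\ge aR/20$. □

**Corollary 2.** *Fix an integer $A\ge25$ and the constant $c$ of Theorem 2. For $1\le D\le\min(P,2^R)$, the minimum size of a $(cR,A)$-robust Bloom filter, in the worst case over $(P,R,D)$-clusterings, is*

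$$\Theta\big(R\log2D+\log2R\,\log2P\big),$$

*with constants depending only on $A$.*

*Proof.* Theorem 2 gives the upper bound. For disjoint clusters of size $R$, counting admissible sets gives $B=\Omega(R+\log P)$. Together with Theorem 4(a), this gives $B=\Omega(R+\log2R\,\log2P)$. For $D\ge64$, Theorem 4(c) gives $B=\Omega(R\log2D)$, and for $D<64$ this follows from $B=\Omega(R)$. The largest of these bounds is within a constant factor of their sum. □

**Scope.** As in [7], our guarantees bound errors rather than regrets. Different filters create different binary problems, so a smaller $\kappa$ need not give a smaller loss on a particular dataset. Only Corollary 1 compares bounds for identical classifiers. The constants in the code sizes, and the constant $c$, are large and have not been optimized, and we report no experiments. We do not determine the optimal size when $D>2^R$, or the best constants in Theorem 2.
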